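# SHARP LIMITS FOR ESTIMATING THE LEADING EIGENVALUE OF REVERSIBLE MULTISCALE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the leading nonzero eigenvalue $\lambda_2$ of a diffusion operator can be estimated from $N$ steps of a stationary timeseries with sampling interval $\tau\ge1$. The diffusions are reversible and live on the $d$-dimensional torus. Their diffusion matrix and invariant density are bounded above and below, but may oscillate on arbitrarily small scales. We assume $|\lambda_2|\le\gamma$, where $\gamma$ is the spectral gap of a Brownian motion that satisfies the bounds strictly. If $n=Ne^{-2\gamma\tau}$ exceeds a constant, the minimax error is
$$\tau^{-1}\Big(n^{-1/2}+\min\big\{n^{-4/(d+4)},\,e^{\gamma\tau}n^{-1/2}\big\}\Big),$$
up to factors independent of $N$ and $\tau$. For long timeseries this is $e^{\gamma\tau}/(\tau\sqrt N)$ if $d\le4$, but $e^{2\gamma\tau}/(\tau\sqrt N)$ if $d\ge5$. Above dimension four, small scales therefore cost as much as a doubling of the sampling interval.

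The lower bound comes from random volume-preserving deformations of Brownian motion that imitate observation noise. It also holds for estimating the homogenized diffusion coefficient of these processes. We construct an estimator that attains it, and we extend both results to coefficients with $s$ bounded derivatives, for which the critical dimension is $4(s+1)$.

**Key words.** diffusion process, spectral gap, discrete sampling, multiscale data, minimax lower bound, homogenization

**AMS subject classifications.** 62M05, 62C20, 60J60, 47A75, 35B27

## 1. Introduction.

The slowest relaxation rate of a stochastic system is often the first quantity one wants to extract from a timeseries. For a reversible diffusion
$$dX_t=b(X_t)\,dt+a(X_t)^{1/2}\,dW_t \tag{1.1}$$
this rate is $|\lambda_2|$, where $\lambda_2$ is the leading nonzero eigenvalue of the generator $\mathscr L$. Data $X_0,X_\tau,\dots,X_{N\tau}$ carry information on $\lambda_2$ through the eigenvalue $e^{\tau\lambda_2}$ of $P_\tau=\exp(\tau\mathscr L)$.

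Crommelin and Vanden-Eijnden [7] base an estimation procedure on this relation. They compute eigenpairs of $P_\tau$ by a Galerkin method and then fit $b$ and $a$ to them. The relation is exact for every $\tau$, so a long sampling interval can be used to suppress the bias caused by unresolved small scales. They leave the combined effect of sampling and discretization errors open [7, section 3.2].

There is a natural benchmark for this effect. A correlation at lag $\tau$ can be measured with error $N^{-1/2}$. If $|\lambda_2|\le\gamma$ and the eigenfunction were known, one would obtain $\lambda_2$ with error $e^{\gamma\tau}/(\tau\sqrt N)$. In a multiscale system the eigenfunction has unknown fine structure. We ask whether a better Galerkin basis, or any other method, can still reach the benchmark.

The answer depends on the dimension. We consider stationary reversible diffusions on the $d$-dimensional torus, with $|\lambda_2|\le\gamma$ and with fixed upper and lower bounds on the diffusion matrix and the invariant density (the precise class is given in section 2). For $\tau\ge1$ and $Ne^{-2\gamma\tau}$ larger than a constant, we prove that the smallest error that can be guaranteed with high probability is of order
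$$\begin{cases}
\dfrac{e^{\gamma\tau}}{\tau\sqrt N}, & d\le4,\\[3mm]
\dfrac1\tau\Big(\dfrac{e^{2\gamma\tau}}N\Big)^{4/(d+4)}, & d\ge5,\quad N\le e^{4d\gamma\tau/(d-4)},\\[3mm]
\dfrac{e^{2\gamma\tau}}{\tau\sqrt N}, & d\ge5,\quad N\ge e^{4d\gamma\tau/(d-4)}.
\end{cases} \tag{1.2}$$
The upper and lower bounds match without logarithmic factors. For $d\ge5$ and long timeseries, every estimator needs, in the worst case, of order $e^{2\gamma\tau}$ times more data than the benchmark suggests. This happens even though all variables are observed without error.

Informally, the mechanism is as follows. Deform a Brownian motion by a random diffeomorphism that moves points over a distance $\epsilon$. The result is again a diffusion, with the same eigenvalues. Until the deformation can be detected from the data, it looks like observation noise of variance $\epsilon^2$. At lag $\tau$, such noise is equivalent to a change of order $\epsilon^2/\tau$ in the diffusion coefficient. One can separate the two by comparing different visits to the same small region, but in high dimension such visits are scarce. One can also use the correlation at lag $2\tau$, but its size is only $e^{-2\gamma\tau}$. These two options give the last two lines of (1.2).

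Spectral estimation of diffusions was developed in [11]. Minimax rates for the coefficients of a scalar diffusion at fixed $\tau$ are in [10], and multivariate diffusions are studied in [16]. The discretization error of Galerkin eigenvalues is bounded in [8]. In [21] its dependence on $\tau$ is analysed, together with the sampling error for a fixed basis. The need to subsample multiscale data was shown for other estimators in [18]. Lower bounds for estimating the spectral gap of a finite Markov chain are in [12].

The closest minimax result that we know is due to Chaubet and Divol [6]. They estimate eigenvalues of a weighted Laplacian from $N$ independent samples of a $C^s$ density, $s\ge2$, that determines the operator. They find the rate $N^{-1/2}+N^{-4s/(4s+d)}$, familiar from quadratic functionals [2, 3]. In our examples the invariant density is uniform, so all information lies in the dynamics. The perturbed transition kernels must remain those of a diffusion, and the data are dependent. The dependence is what produces the last line of (1.2). We are not aware of an earlier minimax result for this problem that is joint in $N$ and $\tau$.

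Several ingredients are borrowed. Lower bounds from many small random perturbations go back to work such as [2, 3]. The confounding of observation noise with a diffusion coefficient is well known in econometrics [1], and random diffeomorphisms are used in homogenization in [4]. The use of several lags to remove projection bias appears in [19, 17]. We also use the double sample splitting of [15].

Section 2 fixes the setting. The lower bound is proved in section 3, and the matching estimator is constructed in section 4. Section 5 discusses the scope of the results.

## 2. Mathematical preliminaries.

Let $\Omega=\mathbb R^d/\mathbb Z^d$. A reversible diffusion with diffusion matrix $a$ and invariant probability measure $\mu(dx)=\rho(x)dx$ has generator
$$\mathscr L=\frac1{2\rho}\nabla\cdot(\rho\,a\nabla). \tag{2.1}$$
Its eigenvalues are $0=\lambda_1>\lambda_2\ge\lambda_3\ge\dots$, with orthonormal eigenfunctions $\phi_k$ in $L^2(\mu)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of this space. We call $f$ centered if $\langle f,1\rangle=0$, and we put $P=P_\tau$ and $\Lambda_k=e^{\tau\lambda_k}$.

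Fix an integer $s\ge0$ and numbers $\kappa>1$, $\gamma>0$ such that
$$\kappa^{-1}<\sigma_*<\kappa,\qquad \sigma_*=\gamma/(2\pi^2).$$
Brownian motion with $a=\sigma_*I$ has $\lambda_2=-\gamma$. The class $\mathscr D$ consists of all operators (2.1) with smooth $a$ and $\rho$ such that
$$\kappa^{-1}\le\rho\le\kappa,\qquad \kappa^{-1}I\le a\le\kappa I,\qquad|\lambda_2|\le\gamma, \tag{2.2}$$
and such that the derivatives of $a$ and $\rho$ of orders $1,\dots,s$ are bounded by $\kappa$.

The multiscale case is $s=0$, where no derivative is controlled. For suitable $\kappa$ and $\gamma$ it includes, uniformly in $\epsilon$, motion in a periodic two-scale potential $V_0(x)+p(x/\epsilon)$. This is the analogue on the torus of the example in [7, section 5.4].

Throughout, $\tau\ge1$ and $X_0$ has law $\mu$. We define
$$\beta=s+1,\qquad\Lambda=e^{-\gamma\tau},\qquad n=N\Lambda^2, \tag{2.3a}$$
$$r_*=\min\big\{n^{-4\beta/(4\beta+d)},\,(N\Lambda^4)^{-1/2}\big\},\qquad r=n^{-1/2}+r_*. \tag{2.3b}$$
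For $s=0$, the quantity $r/\tau$ is of the order (1.2). The letters $c$ and $C$ denote positive constants that depend only on $d,s,\kappa,\gamma$ and may change from line to line.

Let $p_t(x,y)$ be the transition density with respect to $\mu$. The following standard estimates hold uniformly on $\mathscr D$ and are derived in appendix A:
$$\Lambda\le\Lambda_2\le e^{-c\tau},\qquad\sum_{k\ge2}(\Lambda_k/\Lambda_2)^2\le C, \tag{2.4}$$
$$|p_\tau(x,y)-1|\le C\Lambda_2, \tag{2.5}$$
$$\|Pf\|_{H^\beta}\le C\Lambda_2\|f\|\quad\text{for centered }f. \tag{2.6}$$
In particular $p_\tau\le C$, and there is a constant $\tau_1$ such that $p_\tau\ge1/2$ for $\tau\ge\tau_1$.

Write $Y_t=X_{t\tau}$ for integer $t$. For $l\in\{0,1,2\}$ and $t\ge l$, the correlation of $\Phi(Y_0,Y_l)$ and $\Phi(Y_t,Y_{t+l})$ is at most $\Lambda_2^{t-l}$ in absolute value. Hence
$$\operatorname{Var}\Big(\frac1m\sum_{t=0}^{m-1}\Phi(Y_t,Y_{t+l})\Big)\le\frac Cm\,\mathbb E\,\Phi(Y_0,Y_l)^2. \tag{2.7}$$

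## 3. A lower bound for all estimators.

Let $Z_t$ be Brownian motion on $\Omega$ with diffusion matrix $\sigma I$. Let $\Psi(x)=x+U(x)$ be a smooth volume-preserving diffeomorphism, with $U$ periodic. Then $X_t=\Psi^{-1}(Z_t)$ is a diffusion of the form (2.1), with
$$\rho=1,\qquad a=\sigma\,(\nabla\Psi^T\nabla\Psi)^{-1},\qquad\lambda_2=-2\pi^2\sigma. \tag{3.1}$$
Lifted to $\mathbb R^d$, the process $X_t$ stays within distance $\sup|U|$ of $Z_t$. Its homogenized diffusion matrix is therefore exactly $\sigma I$. We denote by $\mathscr D_0$ the set of members of $\mathscr D$ of the form (3.1).

THEOREM 1. *There are $c,n_0>0$, depending only on $d,s,\kappa,\gamma$, such that for $\tau\ge1$ and $n\ge n_0$, every estimator $\hat\lambda$ based on $X_0,X_\tau,\dots,X_{N\tau}$ satisfies*
$$\sup_{\mathscr L\in\mathscr D_0}\mathbb P_{\mathscr L}\Big(|\hat\lambda-\lambda_2|\ge\frac{c\,r}\tau\Big)\ge\frac13. \tag{3.2}$$
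*If the data are instead $N$ independent copies of $(X_0,X_\tau)$, then (3.2) holds with $r$ replaced by $n^{-1/2}+n^{-4\beta/(4\beta+d)}$.*

By (3.1), the same bounds hold for estimating the homogenized coefficient $\sigma$. In $\mathscr D_0$ the multiscale and homogenized operators have identical eigenvalues, so the obstruction is separate from the $O(\epsilon)$ homogenization error studied in [7]. The proof rests on two lemmas.

### 3.1. Deformations that imitate noise.

We would like $U(x)$ to be Gaussian, but the bounds on $a$ lead us to use bounded displacements. We therefore construct two random deformations whose displacements differ, to high order, by a Gaussian. For integer $1/\epsilon$, divide $\Omega$ into $\epsilon^{-d}$ cubes of side $\epsilon$, called cells.

LEMMA 2. *Let $d\ge2$ and $0<\theta\le1$, and let $1/\epsilon$ be an integer larger than a constant. There are a number $\delta$ with $c\theta^2\epsilon^2\le\delta\le C\theta^2\epsilon^2$ and random smooth volume-preserving diffeomorphisms $\Psi^\pm(x)=x+U^\pm(x)$ with the following properties.*

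*(a) $|\nabla^jU^\pm|\le C\theta\epsilon^{1-j}$ for $0\le j\le s+1$.*

*(b) $\Psi^\pm$ is a function of independent random elements, one for each cell. The value $\Psi^\pm(x)$ depends only on the cells within distance $C\epsilon$ of $x$.*

*(c) The law of $U^\pm(x)$ is symmetric and does not depend on $x$. The characteristic functions $\nu_\pm$ of these laws satisfy*
$$\big|\nu_+(\omega)^2-e^{-\delta|\omega|^2}\nu_-(\omega)^2\big|\le C(\theta\epsilon|\omega|)^{d+2},\qquad\omega\in\mathbb R^d. \tag{3.3}$$

*Proof of lemma 2.* Fix a nonzero smooth function $\vartheta$ with values in $[0,1]$ and compact support in $(0,1)$. Let $\Theta(y)$ be the rotation of $y\in\mathbb R^d$ by the angle $\theta\vartheta(|y|)$ in the first two coordinates. The map $\Theta$ rotates each sphere around the origin rigidly, so it is a volume-preserving diffeomorphism. It is the identity outside the unit ball, and
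$$|\Theta(y)-y|\le\theta,\qquad\|\Theta-\mathrm{id}\|_{C^{s+1}}\le C\theta,\qquad\int|\Theta(y)-y|^2dy\ge c\theta^2. \tag{3.4}$$

For $\ell<1/12$ we define a random map, called a *layer of scale $\ell$*. Take a Poisson process on $\Omega$ of intensity $\ell^{-d}$, and mark each point with an independent Haar-distributed orthogonal matrix $O$. For each point $z$ that has no other point within distance $2\ell$, apply
$$x\mapsto z+\ell\,O\,\Theta\big(O^T(x-z)/\ell\big)$$
on the ball of radius $\ell$ around $z$. These balls are disjoint. Outside them, apply the identity.

The image of $x$ depends only on the marked points within distance $3\ell$. By translation invariance and scaling, the displacement of $x$ has the law of $\ell\xi$, where the law of $\xi$ depends on neither $x$ nor $\ell$. This law is invariant under orthogonal maps, and $|\xi|\le\theta$. A Poisson point is retained with a positive probability that depends only on $d$. Thus (3.4) gives $\mathbb E\,\xi\xi^T=vI$ with $c\theta^2\le v\le\theta^2$. For $\theta|y|\le1/2$, the cumulant expansion reads
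$$\log\mathbb E\,e^{\mathrm iy\cdot\xi}=-\tfrac12v|y|^2+\sum_{i=3}^{d+1}H_i(y)+O\big((\theta|y|)^{d+2}\big), \tag{3.5}$$
where $H_i$ is homogeneous of degree $i$.

The matrix $(j^i)$, with $2\le i\le d+1$ and $1\le j\le d$, is invertible over the rationals. So there are integers $m_1,\dots,m_d$, depending only on $d$, with
$$\sum_jm_jj^2>0,\qquad\sum_jm_jj^i=0\quad(3\le i\le d+1). \tag{3.6}$$
Let $\Psi^+$ be a composition of independent layers, with $m_j$ layers of scale $j\epsilon$ for each $j$ such that $m_j>0$. Define $\Psi^-$ in the same way, with $|m_j|$ layers for each $j$ such that $m_j<0$. The number of layers depends only on $d$. Property (a) follows from (3.4) and the chain rule. For (b), attach to each cell the restrictions of the marked Poisson processes to that cell.

Given the earlier layers, the displacement produced by a layer of scale $\ell$ still has the law of $\ell\xi$. Hence $U^\pm(x)$ is a sum of independent vectors with these laws. Put $\delta=v\epsilon^2\sum_jm_jj^2$. By (3.5) and (3.6),
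$$2\log\nu_+(\omega)-2\log\nu_-(\omega)=-\delta|\omega|^2+O\big((\theta\epsilon|\omega|)^{d+2}\big)$$
for $\theta\epsilon|\omega|\le1/(2d)$. Both terms on the left of (3.3) lie in $[0,1]$, so their difference is bounded by that of their logarithms. This proves (3.3) for these $\omega$. For larger $\omega$ the left side of (3.3) is at most $1$, and the bound holds after increasing $C$. □

### 3.2. Comparison of path distributions.

Let $q(x,y)$ be a symmetric Markov kernel on $\Omega$ with respect to Lebesgue measure. Assume that $q\ge c$, and that $q$ has norm at most $e^{-\gamma}$ on functions of mean zero. Let $p$ be a random symmetric Markov kernel.

We write $\mathbb Q$ for the law of $N$ steps of the stationary chain with kernel $q$. We write $\bar{\mathbb P}$ for the corresponding law with kernel $p$, averaged over $p$. Put $D=p-q$, let $D'$ be an independent copy of $D$, and define
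$$F=\iint\frac{D(x,y)D'(x,y)}{q(x,y)}\,dx\,dy. \tag{3.7}$$

LEMMA 3. *If $|D|\le\eta$, with $\eta$ smaller than a constant, then*
$$1+\chi^2(\bar{\mathbb P},\mathbb Q):=\int\Big(\frac{d\bar{\mathbb P}}{d\mathbb Q}\Big)^2d\mathbb Q\le e^{CN\eta^4}\,\mathbb E\,e^{NF}. \tag{3.8}$$
*For $N$ independent stationary transitions, the bound holds without the factor $e^{CN\eta^4}$.*

The factor $e^{CN\eta^4}$ bounds what is gained from the transitions being linked into one path. The proof expresses the divergence through powers of a kernel, a standard device for Markov chains (compare [13]).

*Proof of lemma 3.* Let $\mathcal K$ be the operator on $L^2(dx)$ with the symmetric nonnegative kernel
$$\frac{(q+D)(q+D')}q=q+D+D'+\frac{DD'}q.$$
The left side of (3.8) equals $\mathbb E\langle1,\mathcal K^N1\rangle$, which is at most $\mathbb E\|\mathcal K\|^N$. The rows of $D$ and $D'$ integrate to zero. Thus $\mathcal K1=1+w$, where $|w|\le C\eta^2$ and $\int w=F$. For small $\eta$ there is a constant $c_0>0$ such that $|F|\le c_0$ and
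$$\langle g,\mathcal Kg\rangle\le(e^{-\gamma}+C\eta)\|g\|^2\le(1-2c_0)\|g\|^2\qquad\text{if }\textstyle\int g=0.$$
Write a unit vector as $f=t+g$, with $t$ constant and $\int g=0$. Then
$$\begin{aligned}\langle f,\mathcal Kf\rangle&=t^2(1+F)+2t\langle w,g\rangle+\langle g,\mathcal Kg\rangle\\&\le t^2\big(1+F+\|w\|^2/c_0\big)+(1-c_0)\|g\|^2\le1+F+C\eta^4.\end{aligned}$$
Since the kernel is symmetric and nonnegative, $\|\mathcal K\|$ is the supremum of $\langle f,\mathcal Kf\rangle$ over unit vectors. This gives (3.8). For independent transitions the left side of (3.8) is $\mathbb E(1+F)^N\le\mathbb E\,e^{NF}$. □

### 3.3. Two ensembles that cannot be distinguished.

*Proof of theorem 1.* For a small $\delta\in(0,\sigma_*/4]$, put
$$\sigma_-=\sigma_*,\qquad\sigma_+=\sigma_*-2\delta/\tau.$$
By (3.1), the corresponding values of $\lambda_2$ lie in $[-\gamma,0)$ and differ by $4\pi^2\delta/\tau$, whatever the deformation.

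We will construct mixtures $\bar{\mathbb P}_\pm$ over members of $\mathscr D_0$ with $\sigma=\sigma_\pm$, and a law $\mathbb Q$, such that $\chi^2(\bar{\mathbb P}_\pm,\mathbb Q)\le1/9$. Total variation distance is at most $\frac12\sqrt{\chi^2}$, so the two mixtures are then within distance $1/3$. By the usual testing argument [20, chapter 2], every estimator then errs by at least $2\pi^2\delta/\tau$, with probability at least $1/3$, under one of the mixtures. It suffices to achieve this once with $\delta\ge cn^{-1/2}$ and once with $\delta\ge cr_*$.

The heat kernel on $\Omega$ is
$$G_t(x)=\sum_{\omega\in2\pi\mathbb Z^d}e^{-t|\omega|^2/2}e^{\mathrm i\omega\cdot x}.$$
For $t\in[\sigma_+\tau,\sigma_-\tau]$ we have $t\ge\sigma_*/2$, and therefore
$$G_t\ge c,\qquad\sum_{\omega\ne0}|\omega|^{d+2}e^{-t|\omega|^2/2}\le Ce^{-2\pi^2t}\le C\Lambda. \tag{3.9}$$
In particular $|\nabla G_t|+|\partial_tG_t|\le C\Lambda$.

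*The term $n^{-1/2}$.* Take $\Psi=\mathrm{id}$, $q=G_{\sigma_-\tau}(x-y)$ and $p=G_{\sigma_\pm\tau}(x-y)$. Lemma 3 applies with $\eta=C\Lambda\delta$, and $F\le C\eta^2$. Hence $1+\chi^2\le\exp(Cn\delta^2)$, and we may take $\delta=cn^{-1/2}$. This completes the proof if $d\le4\beta$. From now on assume $d>4\beta$.

*The term $r_*$.* Take $\Psi^\pm$ and $\delta$ from lemma 2, with
$$\epsilon=1/\big\lceil r_*^{-1/(2\beta)}\big\rceil,\qquad\theta=\theta_0\epsilon^s. \tag{3.10}$$
Here $\theta_0$ is a small constant that will be fixed last. The constants $c$ and $C$ below do not depend on it. By (3.1) and lemma 2(a), $a-\sigma_\pm I$ and its derivatives up to order $s$ are bounded by $C\theta_0$. All these diffusions therefore lie in $\mathscr D_0$ if $\theta_0$ is small and $n_0$ is large.

Their transition kernels are
$$p^\pm(x,y)=G_{\sigma_\pm\tau}\big(\Psi^\pm(x)-\Psi^\pm(y)\big).$$
As a common reference we use
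$$q(x,y)=\sum_\omega e^{-\sigma_*\tau|\omega|^2/2}\,\nu_-(\omega)^2\,e^{\mathrm i\omega\cdot(x-y)}.$$
This symmetric kernel is an average of translates of $G_{\sigma_*\tau}$. Hence $q\ge c$, and its norm on functions of mean zero is at most $\Lambda\le e^{-\gamma}$. Fix a sign and put $D=p^\pm-q$. By (3.9) and lemma 2(a),
$$|D|\le\eta:=C\Lambda\theta\epsilon=C\theta_0\Lambda\epsilon^\beta. \tag{3.11}$$

We first bound the mean of $F$. If $x$ and $y$ are more than $C\epsilon$ apart, $U^\pm(x)$ and $U^\pm(y)$ are independent. For such points $\mathbb E\,p^-=q$, while
$$\mathbb E\,p^+-q=\sum_{\omega\ne0}e^{-\sigma_+\tau|\omega|^2/2}\big(\nu_+^2-e^{-\delta|\omega|^2}\nu_-^2\big)e^{\mathrm i\omega\cdot(x-y)}.$$
By (3.3) and (3.9), this is bounded by $C\Lambda(\theta\epsilon)^{d+2}$. The remaining pairs $(x,y)$ have measure at most $C\epsilon^d$. It follows that
$$\mathbb EF=\iint\frac{(\mathbb ED)^2}q\le C\eta^2\epsilon^d. \tag{3.12}$$

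Next we bound the fluctuations of $F$. By lemma 2(b), $F$ is a function of $\epsilon^{-d}$ independent elements, each containing the randomness of both copies in one cell. Changing one element affects the integrand in (3.7) only if $x$ or $y$ is within distance $C\epsilon$ of that cell. It therefore changes $F$ by at most $C\eta^2\epsilon^d$.

The bounded differences inequality [14] states that $\mathbb E\,e^{t(F-\mathbb EF)}\le\exp(t^2\sum_ic_i^2/8)$ if the $i$th element can change $F$ by at most $c_i$. Together with (3.12) and lemma 3, it gives
$$\log(1+\chi^2)\le C\big(N\eta^2\epsilon^d+N^2\eta^4\epsilon^d+N\eta^4\big). \tag{3.13}$$
By (3.10), $\epsilon^{2\beta}\le r_*$. The two entries of the minimum in (2.3b) yield, respectively,
$$N\eta^2\epsilon^{d/2}\le C\theta_0^2\,n\,\epsilon^{2\beta+d/2}\le C\theta_0^2,\qquad N\eta^4\le C\theta_0^4\,N\Lambda^4\epsilon^{4\beta}\le C\theta_0^4.$$
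Thus $\chi^2\le1/9$ for both signs if $\theta_0$ is small. Since $\delta\ge c\theta_0^2\epsilon^{2\beta}\ge c\theta_0^2r_*$, this proves (3.2).

For independent pairs the last term in (3.13) is absent. The same argument then applies with $n^{-4\beta/(4\beta+d)}$ in place of $r_*$. □

## 4. An estimator that attains the bound.

THEOREM 4. *There is an estimator $\hat\lambda$, depending only on $X_0,X_\tau,\dots,X_{N\tau}$ and on $d,s,\kappa,\gamma,\tau$, with the following property. For every $\alpha\in(0,1)$ there are $C_\alpha,n_\alpha$, depending only on $\alpha,d,s,\kappa,\gamma$, such that for $\tau\ge1$ and $n\ge n_\alpha$,*
$$\sup_{\mathscr L\in\mathscr D}\mathbb P_{\mathscr L}\Big(|\hat\lambda-\lambda_2|>\frac{C_\alpha r}\tau\Big)\le\alpha. \tag{4.1}$$

The invariant density need not be known, and $\lambda_2$ need not be simple or separated from $\lambda_3$.

The estimator uses the covariances at lags $\tau$ and $2\tau$,
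$$T(f,g)=\operatorname{Cov}\big(f(Y_0),g(Y_1)\big),\qquad S(f,g)=\operatorname{Cov}\big(f(Y_0),g(Y_2)\big).$$
For centered functions, $T(f,g)=\langle f,Pg\rangle$ and $S(f,g)=\langle Pf,Pg\rangle$. Therefore
$$S(g,g)\le\Lambda_2T(g,g), \tag{4.2}$$
with equality for $g=\phi_2$. The quotient $S/T$ hardly changes if rapidly decaying modes are added to $g$. For this reason, a very coarse Galerkin space contains a near maximizer. We first estimate the two forms.

LEMMA 5. *For $n$ larger than a constant, there are bilinear estimators $\hat T$ and $\hat S$, unchanged by adding constants to their arguments, such that uniformly on $\mathscr D$,*
$$\mathbb E\Big(\frac{\hat T(f,g)-T(f,g)}{\Lambda_2}\Big)^2+\mathbb E\Big(\frac{\hat S(f,g)-S(f,g)}{\Lambda_2^2}\Big)^2\le Cr^2\|f\|^2\|g\|^2. \tag{4.3}$$

The empirical covariance at lag $2\tau$ is not always accurate enough for (4.3). Where it is not, we estimate $Pf$ and $Pg$ by regression.

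### 4.1. Estimation of conditional expectations.

Divide the data into three consecutive disjoint blocks of $m+2$ observations each, with $m=\lfloor(N+1)/3\rfloor-2$. In this subsection we work in one block, relabelled $Y_0,\dots,Y_{m+1}$. We write $\bar f=m^{-1}\sum_{t=0}^{m-1}f(Y_t)$.

Let $h=2^{-J}$, with $J$ an integer, be the largest such number not exceeding $n^{-2/(4\beta+d)}$. Put $K=mh^d/(4A)$, where $A\ge1$ is a constant fixed below. Let $M_s$ be the number of monomials of degree at most $s$ in $d$ variables. For now, assume
$$\tau\ge\tau_1,\qquad K\ge M_s. \tag{4.4}$$
The conditional density of $Y_t$ given the past then lies between $c$ and $C$.

We use local polynomial weights that depend only on the past and the present, so that the regression noise is a martingale. They are generated by a recursion of least-mean-squares type [22], with a window that widens in stages. Divide the times $t=1,2,\dots$ into consecutive stages $j=0,\dots,J$. Stage $j$ has window width and length
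$$h_j=2^jh,\qquad N_j=\lceil AKh_j^{-d}\rceil\le2AKh_j^{-d}.$$
The total length is at most $4AKh^{-d}=m$.

Fix $x\in\Omega$, and let $y_t$ be the representative of $Y_t-x$ in $Q=[-\frac12,\frac12)^d$. For $t$ in stage $j$, define vectors indexed by the multi-indices $|l|\le s$, and a weight, by
$$z_t=\big((y_t/h_j)^l\big)_l\,\mathbf 1_{\{y_t\in h_jQ\}},\qquad R_t=\Big(\mathbf 1_{\{l=0\}}-\sum_{i<t}w_i\,(y_i/h_j)^l\Big)_l,\qquad w_t=\frac{R_t\cdot z_t}K. \tag{4.5}$$
The vector $R_t$ measures how far the weights chosen so far are from reproducing polynomials. The estimator is
$$\hat u_f(x)=\sum_tw_t(x)\big(f(Y_{t+1})-\bar f\,\big), \tag{4.6}$$
where the sum runs over all stages.

LEMMA 6. *For a suitable constant $A$, the following holds under (4.4). If $f$ is centered and $\|f\|=1$, then $\sup_x\mathbb E\,\hat u_f(x)^2\le C$. Moreover $\hat u_f-Pf=e^b+e^v$, where*
$$\mathbb E\|e^b\|^2\le C\Lambda_2^2h^{2\beta},\qquad\mathbb E\|e^v\|^2\le\frac CK,\qquad\mathbb E\langle e^v,v\rangle^2\le\frac CN\|v\|^2 \tag{4.7}$$
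*for every deterministic $v\in L^2(\mu)$.*

*Proof of lemma 6.* Within a stage, $R_{t+1}=R_t-K^{-1}(R_t\cdot z_t)z_t$. Since $|z_t|^2\le M_s\le K$,
$$|R_{t+1}|^2\le|R_t|^2-K^{-1}(R_t\cdot z_t)^2.$$
Passing to the next stage multiplies component $l$ by $2^{-|l|}$, which does not increase the norm. In particular $|R_t|\le1$ at all times.

The vector $R_t$ is determined by $Y_0,\dots,Y_{t-1}$, and the Gram matrix of the monomials on $Q$ is positive definite. So the conditional mean of $(R_t\cdot z_t)^2$ given the past is at least $c_1h_j^d|R_t|^2$, with $c_1$ independent of $A$. Each stage therefore multiplies $\mathbb E|R_t|^2$ by at most $e^{-c_1A}$. Choose $A$ such that $e^{-c_1A}\le\zeta:=2^{-2\beta-d-2}$. For $t$ in stage $j$ we obtain
$$\mathbb E|R_t|^2\le\zeta^j,\qquad\mathbb E\,w_t^2\le C\zeta^jh_j^dK^{-2}. \tag{4.8}$$
The final residual $R_{\rm end}$, formed with all the weights and $h_J=1$, satisfies $\mathbb E|R_{\rm end}|^2\le\zeta^J\le h^{2\beta}$. Its component $l=0$ shows that $|\sum_tw_t|\le2$.

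Let $\psi$ be a deterministic function, and let $\bar\psi^2=h_j^{-d}\int_{h_jQ}\psi^2$. Given the past, $w_t\psi(y_t)$ has mean at most $CK^{-1}h_j^d|R_t|\bar\psi$ in absolute value, and second moment at most $CK^{-2}h_j^d|R_t|^2\bar\psi^2$. Split the sum over the $N_j$ times of the stage into its conditional means and a martingale. This gives
$$\mathbb E\Big(\sum_{t\text{ in stage }j}w_t\psi(y_t)\Big)^2\le C\zeta^j\,h_j^{-d}\int_{h_jQ}\psi^2. \tag{4.9}$$

Now put $u=Pf$ and $\Delta_t=f(Y_{t+1})-u(Y_t)$, and define
$$e^b=\sum_tw_tu(Y_t)-u,\qquad e^v=\sum_tw_t\Delta_t-\bar f\sum_tw_t.$$

*The part $e^b$.* Write $u(x+y)=\sum_{|l|\le s}u_l(x)y^l+\psi_x(y)$, with $u_l=\partial^lu/l!$. Taylor's formula with integral remainder gives
$$\int_\Omega\psi_x(y)^2dx\le C|y|^{2\beta}\|u\|_{H^\beta}^2.$$
By (4.5),
$$e^b(x)=\sum_tw_t\psi_x(y_t)-R_{\rm end}\cdot(u_l(x))_l.$$
Apply (4.9) to $\psi_x$, integrate over $x$, and sum over the stages by Minkowski's inequality. We find
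$$\big(\mathbb E\|e^b\|^2\big)^{1/2}\le C\Big(\sum_j\zeta^{j/2}h_j^\beta+h^\beta\Big)\|u\|_{H^\beta}\le C\Lambda_2h^\beta,$$
where the last step uses (2.6).

*The part $e^v$.* The term $\bar f\sum_tw_t$ is bounded by $2|\bar f|$, and $\mathbb E\bar f^2\le C/N$ by (2.7). It thus satisfies both bounds required of $e^v$. The $\Delta_t$ are martingale differences, with conditional variance at most $C$ because $p_\tau\le C$. By (4.8), for each $x$,
$$\mathbb E\Big(\sum_tw_t\Delta_t\Big)^2\le C\sum_jN_j\zeta^jh_j^dK^{-2}\le\frac CK.$$
As a function of $x$, the weight $w_t$ is supported in a cube of volume $h_j^d$. Hence $\langle w_t,v\rangle^2\le Ch_j^d\int w_t^2v^2\,d\mu$, and
$$\mathbb E\Big\langle\sum_tw_t\Delta_t,v\Big\rangle^2\le C\|v\|^2\sum_jN_j\zeta^jh_j^{2d}K^{-2}\le C\frac{h^d}K\|v\|^2\le\frac CN\|v\|^2.$$

Finally, $|u|\le C$ by (2.5). Applying (4.9) to $\psi=u(x+\cdot)$ and adding the pointwise bound on $e^v$ gives $\mathbb E\,\hat u_f(x)^2\le C$. □

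### 4.2. Estimators for the two covariance forms.

For the first argument $f$ of a form, we compute $f^\circ=f-\bar f$ and $\hat u_f$ from the first block. For the second argument $g$, we compute $g^\circ=g-\bar g$ and $\hat u_g$ from the second block. Let $\operatorname{av}$ denote the average over $t=0,\dots,m-1$ in the third block. We set
$$\hat T(f,g)=\operatorname{av}\big[f^\circ(Y_t)g^\circ(Y_{t+1})\big]. \tag{4.10}$$
If (4.4) holds, we set
$$\hat S(f,g)=\operatorname{av}\big[\hat u_f(Y_t)g^\circ(Y_{t+1})+\hat u_g(Y_t)f^\circ(Y_{t+1})-\hat u_f(Y_t)\hat u_g(Y_t)\big]. \tag{4.11a}$$
Otherwise we set
$$\hat S(f,g)=\operatorname{av}\big[f^\circ(Y_t)g^\circ(Y_{t+2})\big]. \tag{4.11b}$$

*Proof of lemma 5.* The estimators are bilinear and unchanged by adding constants. We may therefore take $f$ and $g$ centered and of norm one. Relative to three independent stationary blocks, the joint law of the blocks has density at most $(\sup p_\tau)^2\le C$. So we may compute mean square errors as if the blocks were independent.

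Given the first two blocks, $\hat T$ has mean $T+\bar f\bar g$. By (2.5) and (2.7), its variance is at most $C(1+\bar f^2)(1+\bar g^2)/N$. Its mean square error is thus at most $C/N\le C\Lambda_2^2/n$, as required.

In the same way, (4.11b) has mean square error at most $C/N$. Its root mean square error relative to $\Lambda_2^2$ is therefore at most a constant times
$$(N\Lambda^4)^{-1/2}=\sqrt N/n.$$
If $\tau<\tau_1$, this is at most $Cn^{-1/2}$. If $K<M_s$, then $N\le Ch^{-d}$, so it is at most $Cn^{-4\beta/(4\beta+d)}$ and hence at most $Cr_*$. This proves (4.3) whenever (4.4) fails.

Suppose that (4.4) holds. Then $h^{-d}\le N$, so $n^{-4\beta/(4\beta+d)}\le h^{-d/2}/n\le\sqrt N/n$. Consequently $r_*=n^{-4\beta/(4\beta+d)}$. Put $e_f=\hat u_f-Pf$ and $e_g=\hat u_g-Pg$. Given the first two blocks, (4.11a) has mean
$$S(f,g)-\langle e_f,e_g\rangle-\bar g\langle\hat u_f,1\rangle-\bar f\langle\hat u_g,1\rangle \tag{4.12}$$
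and variance at most $CN^{-1}\big(\|\hat u_f\|^2\|g^\circ\|^2+\|\hat u_g\|^2\|f^\circ\|^2+\|\hat u_f\hat u_g\|^2\big)$.

Lemma 6 gives $\mathbb E\|\hat u_f\|^2+\mathbb E\|\hat u_g\|^2\le C(\Lambda_2^2+1/K)$. By independence,
$$\mathbb E\|\hat u_f\hat u_g\|^2\le\sup_x\mathbb E\,\hat u_f(x)^2\;\mathbb E\|\hat u_g\|^2\le C(\Lambda_2^2+1/K).$$
The expected conditional variance is therefore at most $C(\Lambda_2^2+1/K)/N$. The same bound holds for the second moments of the last two terms in (4.12).

For the remaining term, split $e_f$ and $e_g$ as in lemma 6. Conditioning on one block and applying (4.7) to the other gives
$$\mathbb E\langle e_f^b,e_g^b\rangle^2\le C\Lambda_2^4h^{4\beta},\qquad\mathbb E\langle e_f^b,e_g^v\rangle^2+\mathbb E\langle e_f^v,e_g^b\rangle^2\le\frac{C\Lambda_2^2}N,\qquad\mathbb E\langle e_f^v,e_g^v\rangle^2\le\frac C{NK}.$$
Since $K\ge cNh^d$ and $\Lambda_2\ge\Lambda$, we conclude that
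$$\Lambda_2^{-4}\,\mathbb E(\hat S-S)^2\le C\Big(h^{4\beta}+\frac1n+\frac{h^{-d}}{n^2}\Big)\le Cr^2.\qquad\square$$

### 4.3. Inference by maximization.

We now maximize $\hat S/\hat T$ over a set of trial functions. The set must contain a near maximizer of $S/T$. It must also be small enough that the errors of lemma 5 remain of order $r$ uniformly over it.

From here on, functions are taken modulo constants, and each class is identified with its centered member. The norm $\|f\|$ depends on the unknown $\rho$. The estimator uses instead the standard deviation $[f]$ under Lebesgue measure, which satisfies
$$\kappa^{-1/2}[f]\le\|f\|\le\kappa^{1/2}[f]. \tag{4.13}$$
Let $L_0=\lceil\log n\rceil$ and $L_1=L_0^{d+1}$. For $i=0,1$, divide $\Omega$ into $M_i=L_i^d$ cubic bins of side $1/L_i$. Let $\mathscr F_i$ be the space of functions that are constant on these bins, so that $\mathscr F_0\subset\mathscr F_1$. The procedure has three steps.

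1. On the $M_1$ bins, calculate the empirical transition matrix $\hat P$, as in the binning method of [7]. Use a uniform row for any unvisited bin. Let $\hat\ell$ be the operator norm of $\hat P$ on $\mathscr F_1$ with respect to $[\cdot]$.

2. Let $\mathscr G$ be the set of all $g=\hat\ell^{-1}\hat Pf+v$, with $f\in\mathscr F_1$ and $v\in\mathscr F_0$, such that
$$[f]\le2\kappa^2,\qquad[v]\le1/M_0,\qquad\hat T(g,g)\ge\hat\ell/(4\kappa). \tag{4.14}$$

3. Put
$$\hat\Lambda=\max_{g\in\mathscr G}\frac{\hat S(g,g)}{\hat T(g,g)},\qquad\hat\lambda=\tau^{-1}\log\hat\Lambda. \tag{4.15}$$
If any of these quantities is undefined, put $\hat\lambda=-\gamma$.

*Proof of theorem 4.* In this proof the constants may also depend on $\alpha$, and $n$ is large. Let $\Pi_i$ be the orthogonal projection onto $\mathscr F_i$ in $L^2(\mu)$. The Poincaré inequality on cubes and (2.2) give
$$\|u-\Pi_iu\|^2\le CL_i^{-2}\langle-\mathscr Lu,u\rangle. \tag{4.16}$$
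Let $B=\Lambda_2^{-1}\Pi_1P$, acting on $\mathscr F_1$. Then $\|B\|\le1$, and its Hilbert–Schmidt norm satisfies $\|B\|_{HS}\le C$ by (2.4).

*The binning estimate.* Let $\hat\pi_{ij}$ be the fraction of transitions that go from bin $i$ to bin $j$, and let $\pi_{ij}$ be its mean. By (2.7), $\sum_{i,j}\mathbb E(\hat\pi_{ij}-\pi_{ij})^2\le C/N$, and the same bound holds for the vector of row sums. Each true row sum is at least $1/(\kappa M_1)$. Also $N^{-1/2}\le\Lambda_2n^{-1/2}$, while $M_1$ grows only as a power of $\log n$. Dividing by the row sums, we obtain
$$\|\hat P-\Lambda_2B\|\le CM_1N^{-1/2}\le\Lambda_2/M_1 \tag{4.17}$$
with probability at least $1-\alpha/2$. We work on this event.

Put $g_0=\Lambda_2^{-1}\hat P\Pi_1\phi_2$. By (4.16) and (4.17),
$$\|g_0-\phi_2\|\le M_1^{-1}+2\|\Pi_1\phi_2-\phi_2\|\le C/L_1. \tag{4.18}$$
It follows that $\Lambda_2/2\le\|\hat P\|\le2\Lambda_2$. By (4.13),
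$$\Lambda_2/(2\kappa)\le\hat\ell\le2\kappa\Lambda_2. \tag{4.19}$$

*Uniform control of the errors.* Define a deterministic operator $W$ on $\mathscr F_1\oplus\mathscr F_0\oplus\mathscr F_1$ by
$$W(f_1,f_2,f_3)=Bf_1+M_0^{-1}f_2+M_1^{-1}f_3.$$
It satisfies $\|W\|_{HS}^2\le\|B\|_{HS}^2+M_0^{-1}+M_1^{-1}\le C$. Each $g\in\mathscr G$ can be written as
$$g=B(\Lambda_2f/\hat\ell)+v+\hat\ell^{-1}(\hat P-\Lambda_2B)f.$$
By (4.14), (4.17) and (4.19), $g$ is thus the image under $W$ of a vector of norm at most $C$.

Let $\mathcal Z$ be either $(\hat T-T)/\Lambda_2$ or $(\hat S-S)/\Lambda_2^2$. Let $(e_i)$ be an orthonormal basis of the domain of $W$. By the Cauchy–Schwarz inequality,
$$\sup_{g\in\mathscr G}\mathcal Z(g,g)^2\le C\sum_{i,j}\mathcal Z(We_i,We_j)^2.$$
By lemma 5, the right side has mean at most $Cr^2\|W\|_{HS}^4\le Cr^2$. Outside a further event of probability $\alpha/2$, we therefore have
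$$|\hat T(g,g)-T(g,g)|\le Cr\Lambda_2,\qquad|\hat S(g,g)-S(g,g)|\le Cr\Lambda_2^2. \tag{4.20}$$
The argument did not use the last constraint in (4.14). So (4.20) holds for every $g$ that satisfies the first two.

*Upper bound on $\hat\Lambda$.* For $g\in\mathscr G$, (4.2) and (4.20) give $\hat S(g,g)\le\Lambda_2\hat T(g,g)+Cr\Lambda_2^2$. By (4.14) and (4.19), $\hat T(g,g)\ge c\Lambda_2$. Hence $\hat S(g,g)/\hat T(g,g)\le\Lambda_2(1+Cr)$ on $\mathscr G$.

*Lower bound on $\hat\Lambda$.* We correct $g_0$ so that its error contains only rapidly decaying modes. Let $E$ be the span of the $\phi_k$ with $k\ge2$ and $|\lambda_k|\le\gamma+\log n$. Let $\Gamma$ be the orthogonal projection onto $E$. For $u\in E$, (4.16) gives
$$\langle u,\Gamma\Pi_0u\rangle=\|u\|^2-\|u-\Pi_0u\|^2\ge\Big(1-C\frac{\gamma+\log n}{L_0^2}\Big)\|u\|^2\ge\frac12\|u\|^2.$$
So there is $u\in E$ with $\Gamma\Pi_0u=\Gamma(\phi_2-g_0)$, and $\|u\|\le C/L_1$ by (4.18). Put $v=\Pi_0u$ and $g_*=g_0+v$.

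The function $g_*$ satisfies the first two constraints in (4.14), with $f=(\hat\ell/\Lambda_2)\Pi_1\phi_2$. Indeed, $[f]\le2\kappa^{3/2}$ and $[v]\le C/(L_0M_0)\le1/M_0$. Moreover, $g_*-\phi_2$ is orthogonal to $E$ and has norm at most $1$. On centered functions orthogonal to $E$, the norm of $P$ is at most $e^{-\tau(\gamma+\log n)}\le\Lambda_2/n$. Since $\phi_2\in E$,
$$\Lambda_2\le T(g_*,g_*)\le\Lambda_2(1+1/n),\qquad S(g_*,g_*)\ge\Lambda_2^2.$$
By (4.19) and (4.20), $\hat T(g_*,g_*)\ge\Lambda_2/2\ge\hat\ell/(4\kappa)$. Hence $g_*\in\mathscr G$, and (4.20) gives $\hat\Lambda\ge\Lambda_2(1-Cr)$.

With probability at least $1-\alpha$, then, $|\hat\Lambda/\Lambda_2-1|\le Cr$. As $n\to\infty$, $r\to0$ uniformly in $\tau$. Taking logarithms proves (4.1). □

## 5. Conclusion.

Theorems 1 and 4 identify $r/\tau$ as the minimax error for $\lambda_2$ on the class $\mathscr D$, for all $\tau\ge1$ and all sufficiently large $Ne^{-2\gamma\tau}$. This settles, up to constants, how far the estimate of $\lambda_2$ in the procedure of [7] can be improved on this class.

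For $d\le4(s+1)$, the unknown fine structure costs only a constant factor relative to the benchmark $e^{\gamma\tau}/(\tau\sqrt N)$. For $d>4(s+1)$ and $N\to\infty$, it costs a factor of order $e^{\gamma\tau}$. The loss occurs already for diffusions that are uniformly close to Brownian motion, because $\theta_0$ in (3.10) may be any sufficiently small constant.

The way the data are collected also matters above the critical dimension. At fixed $\tau$, one timeseries gives an error of order $N^{-1/2}$. By the second part of theorem 1, $N$ independent transitions cannot give this rate. Galerkin matrices at a single lag can be formed from either kind of data, so no error bound for them that covers both kinds can reach $N^{-1/2}$ uniformly on $\mathscr D$.

The results have some limitations. The lower bound passes to any class containing $\mathscr D_0$, including classes of nonreversible diffusions, and to partial observation. The upper bound is proved only for reversible, fully observed diffusions on the torus. Our examples have an oscillating anisotropic diffusion matrix, and we have not shown that multiscale potentials with additive noise are equally hard. The limit $\tau\to0$ is not treated. Finally, the estimator requires the parameters of the class and involves a nonconvex maximization. It was designed to prove sharpness and has not been tested numerically.

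## Appendix A. Uniform estimates for $P_\tau$.

By (2.2), the Dirichlet form $\langle-\mathscr Lu,u\rangle$ and the $L^p(\mu)$ norms are comparable with those of standard Brownian motion. The min-max principle gives $|\lambda_k|\ge c(k-1)^{2/d}$. For $\tau\ge1$ and $k\ge2$ we have $\Lambda_k/\Lambda_2\le e^{\gamma-|\lambda_k|}$. This proves (2.4).

The same comparison transfers the Nash inequality of the torus:
$$\|u\|^{2+4/d}\le C\big(\langle-\mathscr Lu,u\rangle+\|u\|^2\big)\|u\|_{L^1(\mu)}^{4/d}.$$
For a symmetric Markov semigroup, this inequality implies $p_t\le Ce^tt^{-d/2}$ [5, Theorem 2.1]. Hence $p_1\le C$, and
$$|p_\tau(x,y)-1|\le e^{(\tau-1)\lambda_2}\sum_{k\ge2}e^{\lambda_k}|\phi_k(x)\phi_k(y)|\le e^\gamma\Lambda_2\sqrt{p_1(x,x)p_1(y,y)}.$$
This proves (2.5).

For centered $f$ and each fixed integer $i\ge0$, the spectral theorem gives
$$\|\mathscr L^iPf\|_{H^1}\le C_i\Lambda_2\|f\|.$$
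For $0\le j\le s-1$, the matrix $\rho a$ is bounded in $C^{j,1}$. The interior estimates [9, Theorems 8.8 and 8.10], applied to $\nabla\cdot(\rho a\nabla u)=2\rho\mathscr Lu$, give
$$\|u\|_{H^{j+2}}\le C\big(\|\mathscr Lu\|_{H^j}+\|u\|_{H^1}\big).$$
By induction on $j$, $\|\mathscr L^iPf\|_{H^j}\le C_i\Lambda_2\|f\|$ for all $j\le s+1$. The case $i=0$ is (2.6).
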